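\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\title{Outcome-Informed Instruments:\\
Causal Interpretation and Efficiency with Many Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With many instruments, jackknife IV estimates a convex average of local average
treatment effects (LATEs) but can be inefficient. LIML can be more precise but loses
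this interpretation under heterogeneous effects. We show that, for a binary
treatment, the testable implications of instrument validity reconcile the two goals.
Measure a judge's leniency by its posterior mean given the treatments \emph{and
outcomes} of other cases, under any model that obeys these implications. If the
instrument is valid, the IV estimand is a convex average of LATEs even when that
model is wrong. We then consider randomly sampled judges with equal caseloads,
bounded outcomes, and small, bounded differences between judges. At designs where
the validity inequalities are slack, we derive a local minimax bound for every
average of LATEs with fixed weights. The correct posterior leniency attains the rate
of the bound. It also attains the constant when the likelihood ratios between judges
tend to one and the spread of the pairwise LATEs vanishes. For discrete outcomes with
cell probabilities bounded away from zero, a feasible estimator attains that constant
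adaptively, under a logarithmic strength condition. When compliers are comparable
across judges, using outcomes effectively divides the number of instruments $K$ by an
explicit index $\kappa\ge1$ of selection. If $\kappa$ diverges, consistent estimation
can be possible although the concentration parameter is $o(\sqrt K)$.
\end{abstract}

\section{Introduction}

Instruments often take many values. In the leading example, cases are assigned at
random to one of $K$ judges. Every valid pair of judges identifies a local average
treatment effect (LATE) in the sense of Imbens and Angrist (1994), but single pairs
are too noisy to be useful and must be combined. The usual method instruments each
case's treatment with the treatment rate among the judge's other cases. This is a
form of jackknife IV (Angrist, Imbens and Krueger, 1999).

Existing theory presents researchers with a trade-off. With constant effects and
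normal errors, limited information maximum likelihood (LIML) has optimality
properties under many-instrument asymptotics (Chioda and Jansson, 2009; Anderson,
Kunitomo and Matsushita, 2010). With heterogeneous effects, its estimand can lie
outside the convex hull of the LATEs (Koles\'ar, 2013). Jackknife IV keeps the causal
interpretation but is less precise. Both methods need the concentration parameter
$\mu^2$ to be large relative to $\sqrt K$, and in the Gaussian linear model no method
avoids this requirement (Chao and Swanson, 2005; Mikusheva and Sun, 2022). How
precisely can an average of LATEs be estimated when instruments are many, and does the
best precision come at the expense of a causal interpretation?

The main contribution of this paper is to answer these questions using the testable
implications of instrument validity.\footnote{See Balke and Pearl (1997), Imbens and
Rubin (1997), Heckman and Vytlacil (2005), and Kitagawa (2015).} Our starting point is
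Sun and W\"uthrich (2022), who use these inequalities to discard invalid pairs of
instrument values, and who leave the efficient choice of the instrument function open.
We show that the inequalities remain useful when nothing needs to be discarded. They
say that a more lenient judge produces more treated cases \emph{at every outcome
value}, and fewer untreated cases at every outcome value. Each outcome value therefore
gives its own measure of leniency, and all these measures rank the judges in the same
order. The treatment rate weights them equally. It is better to emphasize the outcomes
that are typical of compliers and rare among other cases. We call the resulting
instruments \emph{outcome-informed}.

Our first results concern identification and hold for any set of valid pairs. The
posterior mean of leniency under any working model that obeys the inequalities yields
a convex average of LATEs, whether or not the model is correct (Theorem
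\ref{thm.causal}). The canonical correlation problem that defines LIML also has a
solution with this property, once it is posed over all functions of the outcome and
the treatment (Theorem \ref{thm.liml}).

Our second results concern efficiency. We assume that all pairs are valid, that judges
are sampled at random and have equal caseloads, that outcomes are bounded, and that
the differences between judges are small and bounded (Assumption \ref{ass.design}).
Let $n$ be the sample size, $\sigma^2$ the variance of the structural residual, and $R$
the variance of the leave-one-out posterior leniency. Where the inequalities are slack,
no fixed-weight average of LATEs has local minimax risk of smaller order than
$\min\{1,1/(nR)\}$. If $nR\to\infty$, the likelihood ratios between judges tend to one,
and the spread of the pairwise LATEs vanishes, the bound is $\sigma^2/(nR)$ to first
order (Theorem \ref{thm.lower}). The posterior leniency attains both the rate and the
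constant under the respective conditions (Theorem \ref{thm.oracle}). Individual
treatment effects are unrestricted throughout.

When complier distributions are comparable across judges,
\[
nR\asymp\min\{\mu^2,\ \kappa\mu^4/K\},
\]
where $\kappa\ge1$ measures how much the compliers' outcomes differ from the observed
outcomes (Proposition \ref{prop.strength}). The familiar formula for jackknife IV has
$1$ in place of $\kappa$. For bounded $\kappa$ the gain is at most a constant factor.
For diverging $\kappa$, the requirement $\mu^2/\sqrt K\to\infty$ is no longer
necessary.

Finally, we estimate the instrument on a training sample. Under an approximation and a
complexity condition, ordinary standard errors clustered by judge give valid inference
on a data-dependent convex average of LATEs (Theorem \ref{thm.feasible}). For discrete
outcomes with cell probabilities bounded away from zero, this estimator attains the
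first-order bound without knowledge of the design, provided that $nR\ge(\log n)^2$
(Corollary \ref{cor.adaptive}). We take validity as given and do not study the effect of
screening pairs beforehand. All proofs are in the Appendix.

\paragraph{Notation:} For a signed measure $P$, we write $P(h)=\int h\,\mathrm dP$, and
$P^k$ is the $k$-fold product. The point mass at $x$ is $\delta_x$. For a random
variable $X$, $\|X\|=(EX^2)^{1/2}$. The letters $c$ and $C$ denote positive constants
that depend only on the constant $B$ in Section \ref{sec.efficiency}, and $a\asymp b$
means $cb\le a\le Cb$. Limits are taken along sequences of designs with $B$ fixed.

\section{Identification with Outcome-Informed Instruments}\label{sec.identification}

\subsection{Valid Pairs and Leniency Scores}

We observe an outcome $Y\in[0,1]$, a treatment $D\in\{0,1\}$, and an instrument $Z$ with
finite support. Let $W=(Y,D)$, let $P_z$ be the law of $W$ given $Z=z$, and let
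$p_z=P_z(D)$. Potential outcomes and treatments are $Y_{dz}$ and $D_z$. Following Sun and
W\"uthrich (2022), call $(z,z')$ a \emph{valid pair} if $Y_{dz}=Y_{dz'}$ for both $d$, $Z$
is independent of $(Y_{0z},Y_{1z},D_z,D_{z'})$, and $D_{z'}\ge D_z$. For such a pair,
\begin{equation}\label{eq.order}
P_{z'}-P_z=(p_{z'}-p_z)\,(F_1\otimes\delta_1-F_0\otimes\delta_0),\qquad p_{z'}\ge p_z,
\end{equation}
where $F_d$ is the law of $Y_{dz}$ among the compliers. Write $P_z\preceq P_{z'}$ if
\eqref{eq.order} holds for some probability measures $F_0$ and $F_1$. This is equivalent
to the inequalities tested by Kitagawa (2015). If $p_{z'}>p_z$, the LATE of the pair is
\[
\beta(P_z,P_{z'})=\frac{P_{z'}(Y)-P_z(Y)}{p_{z'}-p_z}\in[-1,1].
\]

A \emph{score} is a bounded, measurable, symmetric function $f(w_1,\dots,w_k)$. It will be
evaluated at $k$ other cases assigned to the same instrument value, so its mean at $z$ is
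$\ell_z=P_z^k(f)$. Given a set $\mathscr V$ of valid pairs and weights $\lambda_{zz'}>0$,
define
\begin{equation}\label{eq.estimand}
\beta_f=\frac{\sum_{(z,z')\in\mathscr V}\lambda_{zz'}(\ell_{z'}-\ell_z)\{P_{z'}(Y)-P_z(Y)\}}
{\sum_{(z,z')\in\mathscr V}\lambda_{zz'}(\ell_{z'}-\ell_z)(p_{z'}-p_z)}.
\end{equation}
If $\mathscr V$ contains each unordered pair once and
$\lambda_{zz'}=\mathbb P(Z=z)\mathbb P(Z=z')$, this is the IV estimand
$\Cov(\ell_Z,Y)/\Cov(\ell_Z,D)$. The treatment rate gives $\ell_z=p_z$, and hence the
two-stage least squares (2SLS) estimand. A score that depends on outcomes can put
negative weight on some LATEs.

\subsection{Identification with Monotone Scores}

\begin{definition}
A score $f$ is \textbf{monotone} if, for all $y$, $y'$, and $w_2,\dots,w_k$,
\[
f((y',1),w_2,\dots,w_k)\ge f((y,0),w_2,\dots,w_k).
\]
\end{definition}

\begin{definition}\label{def.working}
A \textbf{working model} consists of a prior $\Pi$ for a real type $\tau$ and jointly
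measurable densities $q_\tau(y,d)>0$, bounded in $\tau$ for each $(y,d)$, such that
$q_\tau(y,1)$ is nondecreasing and $q_\tau(y,0)$ is nonincreasing in $\tau$. With $p_\tau$
the treatment probability under $q_\tau$, its \textbf{posterior leniency} is
\[
f(w_1,\dots,w_k)=\frac{\int p_\tau\prod_{i=1}^kq_\tau(w_i)\,\Pi(\mathrm d\tau)}
{\int\prod_{i=1}^kq_\tau(w_i)\,\Pi(\mathrm d\tau)}.
\]
\end{definition}

Thus a working model is a model that itself obeys the testable implications. Parametric
selection models with $D=1\{V\le\tau\}$ and a random judge effect $\tau$ are examples.

\begin{theorem}\label{thm.causal}
\begin{enumerate}[label=(\roman*)]
\item If $f$ is monotone, then $P^k(f)\le P'^k(f)$ whenever $P\preceq P'$. Hence $\beta_f$
is a convex average of the LATEs of the pairs in $\mathscr V$ whenever its denominator is
nonzero. Conversely, an additive score $\sum_ih(w_i)$ that satisfies this inequality for
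all $P\preceq P'$ is monotone.
\item The posterior leniency of every working model is monotone.
\end{enumerate}
\end{theorem}

Part (ii) requires no relation between the working model and the data. A wrong working
model changes the weights in \eqref{eq.estimand} but cannot make them negative.

\subsection{Relationship to LIML}

For a nonconstant, square-integrable function $h$ of one observation, let
\[
Q(h)=\frac{\sum_{(z,z')\in\mathscr V}\lambda_{zz'}\{P_{z'}(h)-P_z(h)\}^2}{\Var(h(W))}.
\]
With all pairs and the product weights above, $Q(h)$ is the share of the variance of
$h(W)$ explained by $Z$. The LIML estimand minimizes $Q(Y-\beta D)$ (Anderson and Rubin,
1949). Eigenvectors for distinct eigenvalues are orthogonal, so it equals $\beta_h$ for the
$h$ that maximizes $Q$ among linear combinations of $Y$ and $D$. LIML is therefore already
outcome-informed. The next result shows that its failure under heterogeneity comes from the
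restriction to linear functions.

\begin{theorem}\label{thm.liml}
Suppose that $p_{z'}>p_z$ for some $(z,z')\in\mathscr V$. The maximum of $Q$ over all
nonconstant, square-integrable functions is attained by some $h$ with
$h(y,1)\ge0\ge h(y,0)$ for all $y$. For this $h$, $\beta_h$ is well defined and is a convex
average of the LATEs of the pairs in $\mathscr V$. In particular, the latter holds for every
maximizer if the maximizer is unique up to affine transformations.
\end{theorem}

\section{Efficiency with Many Instruments}\label{sec.efficiency}

\subsection{Overview}

We now refer to instrument values as judges. There are $K$ judges, whose laws $P$ are drawn
independently from an unknown distribution that we call the \emph{design}. Each judge has
$m\ge2$ cases, which are i.i.d.\ from $P$, and $n=Km$. Define
\[
\bar P=EP,\qquad\bar p=\bar P(D),\qquad t=P(D)-\bar p,\qquad v=Et^2,\qquad
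\mu^2=\frac{nv}{\bar p(1-\bar p)}.
\]
The researcher does not know how the judges are ranked.

\begin{assumption}\label{ass.design}
For a constant $B$:
\begin{enumerate}[label=(\roman*)]
\item The laws in the design are totally ordered by $\preceq$.
\item Each has the form $P=(1+r)\bar P$, and $\varepsilon:=\sup_{P,w}|r(w)|\le1/4$.
\item $v>0$, $|t|\le B\sqrt v$, and $mv\le B^2$.
\item $\bar p(1-\bar p)\ge1/B$ and $E\Var(Y\mid D)\ge1/B$.
\end{enumerate}
\end{assumption}

Condition (i) holds if all pairs of judges are valid. Conversely, every family that satisfies
(i) is generated by a potential outcomes model in which all pairs are valid (Coulibaly, Hsu,
Mourifi\'e and Wan, 2024, Theorem 2.1). Condition (ii) says that a single case reveals little
about its judge. Condition (iii) excludes outlying judges and bounds $\mu^2/K$. This is the
regime in which the number of instruments affects first-order precision (Bekker, 1994; Chao
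and Swanson, 2005).

The design is itself a working model with type $t$.\footnote{By \eqref{eq.order}, $t$
determines $P$, and $t\mapsto r$ is Lipschitz in $L^1(\bar P)$. Choose monotone versions of $r$
for a countable dense set of types and extend by monotone limits. We use these versions
throughout.} Its posterior leniency is $\bar p+g_k$, where
\[
g_k(W_1,\dots,W_k)=E[t\mid W_1,\dots,W_k].
\]
Let $R_k=Eg_k^2$ and $R=R_{m-1}$.

A \emph{LATE average} is a number $\beta=\int\beta(P,P')\,\mathrm d\Lambda$, where $\Lambda$ is
a probability measure on pairs of types with $t<t'$. Given such a $\beta$, let
\[
e=Y-\beta D-\bar P(Y-\beta D),\qquad\sigma^2=\bar P(e^2).
\]
Then $|e|\le2$ and $1/B\le\sigma^2\le1$. Let $\omega\le2$ be the difference between the supremum
and the infimum of the pairwise LATEs. We have $\omega\to0$ if $v\to0$ and the marginal treatment
effect curves are equicontinuous, however much individual effects vary. In that case the choice
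of $\beta$ changes $\sigma^2$ only by $o(1)$.

Our estimators have the following form. Split each judge's cases into $J\ge2$ folds of size
$b=m/J$, assumed to be an integer, and let $k=m-b$. Given a score $f$, the instrument $G_{zi}$ for
case $i$ of judge $z$ is $f$ evaluated at that judge's cases outside the fold of $i$. Let
$\widehat\beta_f$ be the coefficient on $D$ in the IV regression of $Y$ on $D$ and a constant.
Taking $J=m$ and $f$ equal to the treatment rate gives the usual jackknife estimator. The
estimand is
\[
\beta_f=\frac{\Cov(G,Y)}{\Cov(G,D)}.
\]
Given $P$, the instrument is independent of the case's own data. So $\beta_f$ equals
\eqref{eq.estimand}, with the sums replaced by expectations over two independent judges. By
Theorem \ref{thm.causal}, it is a LATE average if $f$ is monotone and $\Cov(G,D)\ne0$.

\subsection{The Efficiency Bound}

The lower bound perturbs the design in both directions, so it needs slack in the inequalities.

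\begin{assumption}\label{ass.slack}
For any two laws in the design, $|r'-r|\ge|t'-t|/B$ $\bar P$-almost everywhere.
\end{assumption}

In words, compliers have a density at least proportional to that of the observed outcomes.

\begin{theorem}\label{thm.lower}
Suppose that Assumptions \ref{ass.design} and \ref{ass.slack} hold, and fix a LATE average $\beta$
with weights $\Lambda$. For $|\theta|\le1/(2B)$, replace each law $P$ in the design by
\begin{equation}\label{eq.path}
P_\theta=P+\theta\,t\,e\,\bar P.
\end{equation}
These laws are totally ordered by $\preceq$. Let $\beta_\theta$ be the $\Lambda$-average of their
LATEs. For every $0<\eta\le1/(2B)$ and every estimator $\tilde\beta$,
\[
\sup_{|\theta|\le\eta}E_\theta\min\{(\tilde\beta-\beta_\theta)^2,\,16\eta^2\}\ \ge\
\frac{\sigma^2}{\{1+C(\varepsilon+\omega+\eta)\}\,nR+C\eta^{-2}}.
\]
\end{theorem}

This finite-sample bound applies to all estimators, including those not of IV form. It has three
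consequences. If $nR$ is bounded, no estimator is uniformly consistent along \eqref{eq.path}. If
$nR\to\infty$, no estimator has a locally uniform rate faster than $(nR)^{-1/2}$. If also
$\varepsilon+\omega\to0$, taking $\eta\to0$ with $\eta^2nR\to\infty$ gives the bound
$(1+o(1))\sigma^2/(nR)$.

\begin{theorem}\label{thm.oracle}
Suppose that Assumption \ref{ass.design} holds and $nR\to\infty$. Let $J=m$ and $g=g_{m-1}$. Then
$\beta_g$ is a LATE average and $\widehat\beta_g-\beta_g=O_p((nR)^{-1/2})$. If in addition
$\varepsilon+\omega\to0$, then
\[
\sqrt{nR}\,(\widehat\beta_g-\beta_g)/\sigma\overset d\to N(0,1).
\]
\end{theorem}

The proof shows that the IV moment function is asymptotically the likelihood score of
\eqref{eq.path}. Thus the efficient instrument belongs to the class that preserves the causal
interpretation. It depends on the unknown design, and we estimate it in Section \ref{sec.feasible}.

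\subsection{The Strength of Outcome-Informed Instruments}

Let $s=E[tr]/v$ and $I=\bar P(s^2)$. By \eqref{eq.order},
$s\bar P=F^c_1\otimes\delta_1-F^c_0\otimes\delta_0$. Here $F^c_d$ averages the complier outcome laws
of all pairs with the 2SLS weights, which are proportional to $(t'-t)^2$. With $\bar F_d$ the law of
$Y$ given $D=d$, define
\begin{equation}\label{eq.kappa}
\kappa=\bar p(1-\bar p)I=1+(1-\bar p)\,\chi^2(F^c_1\|\bar F_1)+\bar p\,\chi^2(F^c_0\|\bar F_0),
\end{equation}
where $\chi^2$ is the chi-square divergence. So $\kappa=1$ exactly when compliers have the same
outcome distribution as the observed cases in both treatment groups.

\begin{assumption}\label{ass.comparable}
$\nu:=\sup_P\bar P(r^2)\le B^2vI$.
\end{assumption}

This holds if the complier outcome laws are the same for all pairs, because then $r=ts$. After
enlarging $B$, it also holds if $Y$ is discrete and all cell probabilities of $\bar P$ are bounded
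away from zero.

\begin{proposition}\label{prop.strength}
Suppose that Assumptions \ref{ass.design} and \ref{ass.comparable} hold.
\begin{enumerate}[label=(\roman*)]
\item For $m/2\le k\le m-1$, $nR_k\asymp\min\{\mu^2,\kappa\mu^4/K\}$.
\item If $\varepsilon\to0$ and $\kappa\mu^2/K\to0$, then $R=(1+o(1))(m-1)v^2I$. If also $\omega=0$,
the sandwich variance \eqref{eq.sandwich} of the IV estimator that uses the leave-one-out average of
$h(W)$ is at least $(1+o(1))\operatorname{Corr}(h,s)^{-2}\sigma^2/(nR)$.
\end{enumerate}
\end{proposition}

For $h=D$, the factor $\operatorname{Corr}(h,s)^{-2}$ equals $\kappa$. A linear combination of $Y$ and
$D$ can be efficient in this regime only if $s$ is asymptotically linear in them.

\begin{example}[Consistency with $\mu^2=o(\sqrt K)$]\label{ex.barrier}
Let $Y$ be binary. Give the cells $(y,d)=(1,1),(0,1),(1,0),(0,0)$ the $\bar P$-probabilities $1/K$,
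$1/2-1/K$, $1/4$, and $1/4$. Let both complier outcomes be fair coins, and let $t=\pm\sqrt v$ with equal
probabilities. Take $m=2K^2$ and $v=K^{-11/4}$. All three assumptions hold for large $K$, with
\[
\varepsilon\asymp K^{-3/8},\qquad\mu^2\asymp K^{1/4},\qquad\kappa\asymp K.
\]
The sandwich variance of jackknife IV is at least of order $K/\mu^4\to\infty$. Yet $nR\asymp\mu^2$. By
Corollary \ref{cor.adaptive}(i) below, a feasible estimator converges at the rate $1/\mu$, as if every
judge's leniency were known.
\end{example}

\subsection{Connection to Existing Results}

The posterior leniency is an optimal instrument in the spirit of Chamberlain (1987), with the other
cases' data as conditioning variables. His theorem does not apply directly, because each case enters
the instruments of the others. Hahn (2002) studies efficiency with many instruments in the linear
model, and Chamberlain and Imbens (2004) treat first-stage coefficients as random effects. Cattaneo,
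Crump and Jansson (2012) and Koles\'ar (2018) obtain gains from non-normal errors under constant
effects. Example \ref{ex.barrier} does not contradict Mikusheva and Sun (2022), whose impossibility
result concerns Gaussian errors.

Under heterogeneous effects, Evdokimov and Koles\'ar (2018) derive the distribution of jackknife
estimators, and Chow and Kasahara (2026) study when GMM weighting has a LATE interpretation. Coussens
and Spiess (2021) and Abadie, Gu and Shen (2024) gain precision from compliance predicted by
pre-treatment covariates. Chan, Gentzkow and Yu (2022) fit a hierarchical model to decisions and
outcomes jointly, for a different purpose. The complier outcome laws in \eqref{eq.kappa} go back to
Imbens and Rubin (1997). The proof of Theorem \ref{thm.liml} is a Perron--Frobenius argument, and
Schriever (1983) gives related results on ordered scores in correspondence analysis.

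\section{Estimation of the Posterior Leniency}\label{sec.feasible}

A \emph{dictionary} is a finite, nonrandom set $\mathcal F$ of monotone scores of $k=m-b$ cases, each
satisfying $\sup f-\inf f\le2B^2/\sqrt m$. The true posterior leniency satisfies this bound, and
truncating a score preserves monotonicity. The estimator has two steps.
\begin{enumerate}
\item Take $K_1\le K/2$ training judges. Choose $\widehat f\in\mathcal F$ by least squares, to predict the
treatment rate in the first fold from the judge's other $k$ cases.
\item On the remaining judges, compute $\widehat\beta=\widehat\beta_{\widehat f}$, its residuals
$\widehat e_{zi}$, the mean instrument $\bar G$, and
\[
\se^2=\frac{\sum_z\{\sum_i(G_{zi}-\bar G)\widehat e_{zi}\}^2}{\{\sum_{z,i}(G_{zi}-\bar G)D_{zi}\}^2}.
\]
\end{enumerate}
The relative approximation error of the dictionary is
\[
A=\min_{f\in\mathcal F}\|f-\bar p-g_k\|^2/R_k.
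\]

\begin{theorem}\label{thm.feasible}
Suppose that Assumption \ref{ass.design} holds, that $\limsup A<1$, and that
\begin{equation}\label{eq.complexity}
\frac{J^2\log(2|\mathcal F|)}{K_1mR_k}\to0.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\beta_{\widehat f}$ is a LATE average. Moreover,
$(\widehat\beta-\beta_{\widehat f})/\se\overset d\to N(0,1)$ and $\se^2=O_p(J/(nR_k))$.
\item If in addition $JA\to0$, $K_1/K\to0$, $R_k/R\to1$, and $\varepsilon+\omega\to0$, then
$nR\,\se^2/\sigma^2\overset p\to1$.
\end{enumerate}
\end{theorem}

Part (i) places no restriction on $\omega$ and allows every score in the dictionary to be misspecified.
The next result constructs dictionaries that depend on the design only through $B$ and the outcome
partition or support.

\begin{corollary}\label{cor.adaptive}
Suppose that Assumption \ref{ass.design} holds.
\begin{enumerate}[label=(\roman*)]
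\item Suppose that Assumption \ref{ass.comparable} holds. Partition $[0,1]$ into $M$ Borel sets, and let
$\kappa_M$ be \eqref{eq.kappa} for the coarsened outcome. Suppose that $\liminf\kappa_M/\kappa>0$ and
$nR/(M\log n)\to\infty$. With $J=2$ and $K_1=\lfloor K/2\rfloor$, there is a dictionary for which the
conclusions of Theorem \ref{thm.feasible}(i) hold and $\se^2=O_p(1/(nR))$.
\item Suppose that $W$ has a known finite support on which $\bar P(w)\ge1/B$, that $v+\omega\to0$, and that
$nR\ge(\log n)^2\to\infty$. Take $K_1=\lceil K/\log\log n\rceil$ and $J\le\log\log n$, with either $J=m$ or
$J\to\infty$. There is a dictionary for which
\[
\sqrt{nR}\,(\widehat\beta-\beta_{\widehat f})/\sigma\overset d\to N(0,1)
\quad\text{and}\quad nR\,\se^2/\sigma^2\overset p\to1.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[The Estimand]
The weights in $\beta_{\widehat f}$ depend on the design and the training sample, whereas Theorem
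\ref{thm.lower} holds the weights fixed. The distinction disappears if $\omega=o((nR)^{-1/2})$. Otherwise the
confidence interval is for $\beta_{\widehat f}$, which need not be close to the 2SLS estimand.
\end{remark}

\section{Conclusion}

The inequalities that make instrument validity testable also allow outcomes to be used in measuring leniency
without creating negative weights. In the designs studied here, doing so yields the optimal rate, and the
optimal constant when the differences between judges and between pairwise LATEs vanish. Two questions remain
open. We have not found the exact constant when $\varepsilon$ or $\omega$ stays bounded away from zero. Our
identification results allow any set of valid pairs, but our asymptotic theory assumes that all pairs are valid,
and it would be useful to combine it with the screening step of Sun and W\"uthrich (2022).

\appendix
\section{Proofs of Main Results}

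\subsection{Proofs for Section \ref{sec.identification}}

\begin{proof}[Proof of Theorem \ref{thm.causal}]
(i) Telescoping gives
\[
P'^k(f)-P^k(f)=\sum_{j=1}^k\{P'^{\,j-1}\otimes(P'-P)\otimes P^{k-j}\}(f).
\]
By \eqref{eq.order}, each term is $P'(D)-P(D)$ times an average of differences
$f((y',1),\cdot)-f((y,0),\cdot)\ge0$. The weight of a pair's LATE in \eqref{eq.estimand} is proportional to
$\lambda_{zz'}(\ell_{z'}-\ell_z)(p_{z'}-p_z)\ge0$, and pairs with $p_{z'}=p_z$ contribute nothing. The converse
follows from $\delta_{(y,0)}\preceq\delta_{(y',1)}$.

(ii) Let $E'$ denote the posterior expectation given $w_2,\dots,w_k$. The functions $p_\tau$ and $q_\tau(y',1)$
are nondecreasing in $\tau$, and $q_\tau(y,0)$ is nonincreasing. Chebyshev's covariance inequality gives
\[
\frac{E'[p_\tau q_\tau(y',1)]}{E'[q_\tau(y',1)]}\ge E'[p_\tau]\ge
\frac{E'[p_\tau q_\tau(y,0)]}{E'[q_\tau(y,0)]}.\qedhere
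\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.liml}]
The numerator of $Q$ is a bounded quadratic form of finite rank on the centered square-integrable functions. So a
centered maximizer $h_0$ exists, and $Q(h_0)\ge Q(D)>0$. Put $h(y,d)=(2d-1)|h_0(y,d)|$. Then
$\Var(h)\le Eh_0^2=\Var(h_0)$. By \eqref{eq.order}, for every valid pair,
\[
P_{z'}(h)-P_z(h)=\int|h_0|\,\mathrm d|P_{z'}-P_z|\ge|P_{z'}(h_0)-P_z(h_0)|.
\]
Hence $h$ is a maximizer, and its weights in \eqref{eq.estimand} are nonnegative. The left side is positive for
some pair, and that pair has $p_{z'}>p_z$. So the denominator of $\beta_h$ is positive. Finally, $\beta_h$ is
invariant under nonconstant affine transformations of $h$.
\end{proof}

\subsection{Auxiliary Results}

Assumption \ref{ass.design} is maintained from here on. Let $\mathcal U$ be the set of functions $u$ with
$\bar P(u)=0$ and $|u|\le2$. It contains $e$ and $D-\bar p$.

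\begin{lemma}\label{lem.basic}
\begin{enumerate}[label=(\roman*)]
\item $\bar P(|r|)\le4B\sqrt v$ and $|P(e)|\le2B\omega\sqrt v$. In particular, $|P(u)|\le C\sqrt v$ for
$u\in\mathcal U$.
\item $cmv^2\le R_k\le v$ for $m/2\le k\le m-1$.
\item Let $u\in\mathcal U$. Suppose that $r_1,r_2,r_3$ satisfy $|r_j|\le2\varepsilon$,
$\bar P(|r_j|)\le C\sqrt v$, and $|\bar P(ur_j)|\le x$. Then
\[
\left|\bar P\left(u\,\frac{(1+r_1)(1+r_2)}{1+r_3}\right)\right|\le3x+C\varepsilon\sqrt v.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measure $P-\bar P$ is the average of $P-P'$ over an independent judge. By \eqref{eq.order}, $|P-P'|$ has mass
$2|t-t'|\le4B\sqrt v$. Also $|(P-P')(e)|\le\omega|t-t'|$.

(ii) The upper bound is Jensen's inequality. The treatment rate $\bar D$ of $k$ cases has $\Cov(t,\bar D)=v$ and
$\Var(\bar D)\le v+1/(4k)$. Hence $R_k\ge kv^2/(kv+1/4)\ge cmv^2$.

(iii) Integrate the identity
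\[
\frac{(1+r_1)(1+r_2)}{1+r_3}=1+r_1+r_2-r_3+\frac{(r_1-r_3)(r_2-r_3)}{1+r_3}.
\]
In the last term, bound one factor of the numerator uniformly and the other in $L^1(\bar P)$.
\end{proof}

For one judge, let $W^{(-j)}$ be the cases outside fold $j$, and let $\bar u^{(j)}$ be the mean of $u$ in fold $j$. For a
score $\phi$, define
\[
\xi(\phi,u)=\frac1J\sum_{j=1}^J\phi(W^{(-j)})\,\bar u^{(j)}.
\]
With $\phi=f-Ef$ and $e$ defined at $\beta_f$, we have $E\xi(\phi,e)=0$. The sandwich variance of $\widehat\beta_f$, that
is, the variance of its linearization, is
\begin{equation}\label{eq.sandwich}
\frac{\Omega}{K\Gamma^2},\qquad\Omega=E\xi(\phi,e)^2,\qquad
\Gamma=E\xi(\phi,D-\bar p)=E[\phi t]=E[\phi g_k].
\end{equation}

\begin{lemma}\label{lem.moments}
Let $u\in\mathcal U$.
\begin{enumerate}[label=(\roman*)]
\item $(1-\varepsilon)\bar P(u^2)\|\phi\|^2/m\le E\xi(\phi,u)^2\le CJ\|\phi\|^2/m$, and
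$E\xi(\phi,u)^4\le CJ^2E\phi^4/m^2$.
\item $E\xi(g_k,u)^2\le CR_k/m$, and $|E\xi(g_k,e)^2-\sigma^2R_k/m|\le C(\varepsilon+\omega)R_k/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $P$, the mean $\bar u^{(j)}$ is independent of $W^{(-j)}$. Since $P(u)^2\le Cv\le C/b$, its second and fourth
conditional moments are at most $C/b$ and $C/b^2$. Minkowski's inequality gives the upper bounds in (i).

The folds are i.i.d.\ given $P$, and $\phi$ is symmetric. Expanding the square therefore gives
\begin{equation}\label{eq.variance}
E\xi(\phi,u)^2=\frac1mE\big[\phi^2\{P(u^2)+(b-1)P(u)^2\}\big]+\frac{J-1}JEX^2,
\end{equation}
where $X=E[\phi(W^{(-1)})\bar u^{(2)}\mid P,\text{ folds }3,\dots,J]$. Since
$|P(u^2)-\bar P(u^2)|\le\varepsilon\bar P(u^2)$, the lower bound follows.

For (ii), fix $w_2,\dots,w_k$. Let $E'$ average $(t',r')$ over the posterior given these cases, and let
$\widehat r=E'r'$. Then
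\[
\int u(w)g_k(w,w_2,\dots,w_k)P(\mathrm dw)
=E'\left[t'\,\bar P\left(u\,\frac{(1+r)(1+r')}{1+\widehat r}\right)\right].
\]
By Lemma \ref{lem.basic}, this is at most $Cv$ in absolute value, and at most $C(\varepsilon+\omega)v$ if $u=e$. The same
bounds hold for $X$ when $\phi=g_k$. Insert them in \eqref{eq.variance}, and use $v^2\le CR_k/m$, $bP(u)^2\le C$, and
$bP(e)^2\le C\omega^2$.
\end{proof}

Along \eqref{eq.path}, $t$ and $e$ keep their values at $\theta=0$, and $r_\theta=r+\theta te$. Because
$|t|\le\varepsilon$, for $|\theta|\le1/(2B)$ we have
\begin{equation}\label{eq.pathbounds}
|r_\theta|\le2\varepsilon,\qquad\bar P(|r_\theta|)\le C\sqrt v,\qquad
|\bar P(er_\theta)|\le C(\omega+|\theta|)\sqrt v.
\end{equation}
Let $U_i=e(W_i)/\{1+r_\theta(W_i)\}$, $U=\sum_{i=1}^mU_i$, and $U_{-1}=U-U_1$. Given the judge's type, the $U_i$ are i.i.d.,
have mean zero, and are bounded by $4$. The likelihood score of one judge's observed cases is
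\[
S=E_\theta[tU\mid W_1,\dots,W_m].
\]

\begin{lemma}\label{lem.fisher}
For $|\theta|\le1/(2B)$, $E_\theta S^2\le\{1+C(\varepsilon+\omega+|\theta|)\}\,m\sigma^2R$.
\end{lemma}

\begin{proof}
Let $W_{-1}=(W_2,\dots,W_m)$, $g^\theta=E_\theta[t\mid W_{-1}]$, and $R(\theta)=E_\theta(g^\theta)^2$. By symmetry,
\[
E_\theta S^2=mE_\theta[StU_1]=mE_\theta[g^\theta H],\qquad H=\int e(w)S(w,W_{-1})\bar P(\mathrm dw).
\]
Let $E'$ be the posterior expectation over the type given $W_{-1}$, and let $\widehat r=E'r_\theta$. Bayes' rule gives
\[
S(w,W_{-1})=\frac{e(w)g^\theta}{1+\widehat r(w)}
+E'\left[tU_{-1}\frac{1+r_\theta(w)}{1+\widehat r(w)}\right],
\]
and hence
\[
H=g^\theta\,\bar P\left(\frac{e^2}{1+\widehat r}\right)
+E'\left[tU_{-1}\,\bar P\left(e\,\frac{1+r_\theta}{1+\widehat r}\right)\right].
\]
By \eqref{eq.pathbounds} and Lemma \ref{lem.basic}(iii) with $r_1=0$, the last integral is at most
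$C(\varepsilon+\omega+|\theta|)\sqrt v$ in absolute value. Since $|t|\le B\sqrt v$ and $E_\theta U_{-1}^2\le Cm$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq.fisher}
E_\theta S^2/m\le(1+C\varepsilon)\sigma^2R(\theta)+C(\varepsilon+\omega+|\theta|)\,v\sqrt{mR(\theta)}.
\end{equation}

It remains to control $R(\theta)$. Write $R(\theta)=\int N_\theta^2/L_\theta\,\mathrm d\bar P^{m-1}$. Here $L_\theta$ and
$N_\theta$ are the averages over types of $\prod_{i\ge2}\{1+r_\theta(w_i)\}$ and of $t$ times this product. Differentiating,
\[
|R'(\theta)|=\big|E_\theta[\{2tg^\theta-(g^\theta)^2\}\,tU_{-1}]\big|\le Cv\sqrt{mR(\theta)}.
\]
Thus $\sqrt{R(\theta)}\le\sqrt R+C|\theta|v\sqrt m$. By Lemma \ref{lem.basic}(ii), $v\sqrt m\le C\sqrt R$. Substituting in
\eqref{eq.fisher} and using $\sigma^2\ge1/B$ proves the claim.
\end{proof}

\subsection{Proofs for Section \ref{sec.efficiency}}

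\begin{proof}[Proof of Theorem \ref{thm.lower}]
For $t<t'$, we have $r'_\theta-r_\theta=r'-r+\theta(t'-t)e$, and $|\theta e|\le1/B$. Assumption \ref{ass.slack} therefore
preserves the sign pattern in \eqref{eq.order}.

Let $\gamma=\bar P(eD)$, so that $|\gamma|\le1/2$. The perturbation multiplies each pair's first stage by $1+\theta\gamma$ and
adds $\theta\sigma^2(t'-t)$ to $(P'-P)(e)$. Hence
\[
\beta(P_\theta,P'_\theta)=\beta+\frac{\beta(P,P')-\beta+\theta\sigma^2}{1+\theta\gamma},\qquad
\beta_\theta=\beta+\frac{\theta\sigma^2}{1+\theta\gamma}.
\]
On $[-\eta,\eta]$, the derivative of $\beta_\theta$ lies between $\sigma^2(1+\eta/2)^{-2}$ and $2$.

We apply the van Trees inequality (Gill and Levit, 1995). For a smooth prior density that vanishes at the endpoints and has
Fisher information $\mathcal J$, it bounds the Bayes squared-error risk below by
$(E\,\partial_\theta\beta_\theta)^2/(E\,\mathcal I_\theta+\mathcal J)$, where $\mathcal I_\theta$ is the information in the
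sample. Its regularity conditions hold because the likelihood is a polynomial in $\theta$, bounded above and away from zero.
Here $\mathcal I_\theta=KE_\theta S^2$. The prior $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$ has$\mathcal J=\pi^2/\eta^2$. Lemma \ref{lem.fisher} now gives the stated bound for squared-error loss.

Finally, apply this bound to the projection of $\tilde\beta$ on $\{\beta_\theta:|\theta|\le\eta\}$, an interval of length at
most $4\eta$. The squared error of the projection is at most $\min\{(\tilde\beta-\beta_\theta)^2,16\eta^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.oracle}]
By Theorem \ref{thm.causal} and $\Gamma=R>0$, $\beta_g$ is a LATE average. Define $e$ at $\beta_g$. For any centered score
$\phi$, with $d=D-\bar p$ and bars denoting sample averages,
\begin{equation}\label{eq.iv}
\widehat\beta_\phi-\beta_\phi=\frac{\overline{\xi(\phi,e)}-\bar\phi\,\bar e}{\overline{\xi(\phi,d)}-\bar\phi\,\bar d}.
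\end{equation}
Judges are independent, so $\bar\phi=O_p(\|\phi\|/\sqrt K)$. A judge's mean of $e$ or $d$ has variance at most $C/m$, so $\bar e$
and $\bar d$ are $O_p(n^{-1/2})$. Also $K\to\infty$, since $nR\le B^2K$. Take $\phi=g$. The two products in \eqref{eq.iv} are
$o_p(\sqrt{R/n})$. By Lemma \ref{lem.moments}(ii), the numerator is $O_p(\sqrt{R/n})$ and the denominator is $R(1+o_p(1))$. This
proves the rate.

Now let $\varepsilon+\omega\to0$, write $\xi=\xi(g,e)$, and take $S$ at $\theta=0$. By symmetry and $E[e(W_1)U_1\mid P]=\sigma^2$,
\[
E[\xi S]=E[e(W_1)g(W_{-1})\,tU]=\sigma^2R+E[P(e)\,t\,g(W_{-1})U_{-1}].
\]
The last term is at most $C\omega v\sqrt{mR}\le C\omega R$ in absolute value. Together with Lemmas \ref{lem.moments}(ii) and
\ref{lem.fisher}, this gives
\[
E(m\xi-S)^2\le C(\varepsilon+\omega)mR,\qquad ES^2=(1+o(1))m\sigma^2R.
\]
Both $\xi$ and $S$ have mean zero, so we may replace $m\xi$ by $S$ in the numerator of \eqref{eq.iv}. Moreover,
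$ES^4\le E(tU)^4\le Cm^2v^2\le CmR$. Hence $ES^4/\{K(ES^2)^2\}\le C/(nR)\to0$, and Lyapunov's theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.strength}]
Let $a=E[tr]=vs$, so that $\bar P(a^2)=v^2I$. Let $\tilde a$ be $a$, or its conditional mean under $\bar P$ given a partition of
the sample space. The sum $T=\sum_{i\le k}\tilde a(W_i)$ is centered and satisfies
\[
E[g_kT]=k\bar P(\tilde a^2),\qquad
ET^2\le k\bar P(\tilde a^2)+k^2E[\bar P(r\tilde a)^2]\le k\bar P(\tilde a^2)(1+k\nu).
\]
Therefore
\begin{equation}\label{eq.linear}
0\le\left\|g_k-\frac T{1+k\nu}\right\|^2\le R_k-\frac{k\bar P(\tilde a^2)}{1+k\nu}.
\end{equation}
With $\tilde a=a$ and Assumption \ref{ass.comparable}, this gives $R_k\ge cv\min\{1,mvI\}$.

For the upper bound, let $L=E\prod_{i\le k}\{1+r(w_i)\}$ and $N=E[t\prod_{i\le k}\{1+r(w_i)\}]$, so that
$R_k=\int N^2/L\,\mathrm d\bar P^k$. Define $\psi=\exp\{-E\log(1+r)\}-1$. Since $Er=0$ and $r-r^2\le\log(1+r)\le r$, we have
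$0\le\psi\le2Er^2$. Jensen's inequality gives $1/L\le\prod_i\{1+\psi(w_i)\}$. Thus, for two independent judges,
\[
R_k\le E[tt'(1+x)^k],\qquad x=\bar P(\psi)+\bar P(\psi r)+\bar P(\psi r')+\bar P((1+\psi)rr').
\]
We have $|x|\le C\nu$, $E[tt']=0$, and $E[tt'x]=\bar P((1+\psi)a^2)\le(1+2\varepsilon^2)v^2I$. If $k\nu\le1$, then
$|(1+x)^k-1-kx|\le Ck^2\nu^2$, and so
\begin{equation}\label{eq.Rupper}
R_k\le(1+2\varepsilon^2)kv^2I+Ck^2\nu^2v\le kv^2I(1+2\varepsilon^2+Ck\nu).
\end{equation}
If $k\nu>1$, then $R_k\le v\le B^2kv^2I$. In both cases $R_k\le Cv\min\{1,mvI\}$. Since $nv\asymp\mu^2$ and
$mvI=\kappa\mu^2/K$, part (i) follows.

In part (ii), $m\nu\to0$, so \eqref{eq.linear} and \eqref{eq.Rupper} give the expansion of $R$. For centered $h$, the
leave-one-out average $\phi$ has $\Gamma=v\bar P(hs)$ and $\|\phi\|^2\ge\bar P(h^2)/(m-1)$. Lemma \ref{lem.moments}(i) gives
\[
\frac\Omega{K\Gamma^2}\ge\frac{(1-\varepsilon)\sigma^2\bar P(h^2)}{n(m-1)v^2\bar P(hs)^2}
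=\frac{(1-\varepsilon)\sigma^2}{n(m-1)v^2I}\operatorname{Corr}(h,s)^{-2}.
\]
This inequality does not use $m\nu\to0$. For $h=D$, it gives the claim about jackknife IV in Example \ref{ex.barrier}.
\end{proof}

\subsection{Proofs for Section \ref{sec.feasible}}

\begin{proof}[Proof of Theorem \ref{thm.feasible}]
\textbf{Step 1: Training.} Let $d_f=f-\bar p-g_k$ and $\zeta=\bar D^{(1)}-\bar p-g_k(W^{(-1)})$. Given $W^{(-1)}$, $\zeta$ is
centered. By Hoeffding's lemma, applied first given $P$ and then to $t$, it is sub-Gaussian with variance proxy
$1/(4b)+B^2v\le C/b$. The oscillation bounds imply $\sup|d_f|\le\|d_f\|+C/\sqrt m$.

Fix $\alpha\in(0,1)$, and put $x=\log(4|\mathcal F|/\alpha)/K_1$ and $\Delta^2=x/b$. By \eqref{eq.complexity},
$J\Delta^2/R_k\to0$. Since $bR_k\le B^2$, also $x\to0$. Let $\widehat E$ average over the training judges. Bernstein's inequality,
the conditional sub-Gaussian tail bound, and a union bound show that, with probability at least $1-\alpha$, for all $f\in\mathcal F$,
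\[
|\widehat Ed_f^2-\|d_f\|^2|\le C\big(\sqrt x\,\|d_f\|\sup|d_f|+x\sup d_f^2\big),\qquad
|\widehat E\zeta d_f|\le C\Delta(\widehat Ed_f^2)^{1/2}.
\]
The score $\widehat f$ minimizes $\widehat E[d_f^2-2\zeta d_f]$. On this event, that criterion differs from $\|d_f\|^2$ by at most
$C(\sqrt x\|d_f\|^2+\Delta\|d_f\|+\Delta^2)$. Completing the square and letting $\alpha$ be arbitrary, we obtain
\begin{equation}\label{eq.erm}
\|d_{\widehat f}\|/\sqrt{R_k}\le(1+o(1))\sqrt A+o_p(J^{-1/2}).
\end{equation}

\textbf{Step 2: Normality.} Condition on the training sample, and let $\phi=\widehat f-E\widehat f$. Centering gives
$\|\phi-g_k\|\le\|d_{\widehat f}\|$. By \eqref{eq.erm}, there is a constant $c_0>0$ such that, with probability tending to one,
\[
\Gamma=E[\phi g_k]\ge c_0R_k,\qquad c_0\sqrt{R_k}\le\|\phi\|\le2\sqrt{R_k}.
\]
We work on this event and allow constants to depend on $c_0$. By Theorem \ref{thm.causal}, $\beta_{\widehat f}$ is a LATE average.
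Define $e$ at this value, and let $K_2=K-K_1$.

Since $\sup|\phi|\le C/\sqrt m$, we have $E\phi^4\le CR_k/m$. Lemma \ref{lem.moments}(i) gives
\[
cR_k/m\le\Omega\le CJR_k/m,\qquad\frac{E\xi(\phi,e)^4}{K_2\Omega^2}\le\frac{CJ^2}{nR_k}\to0.
\]
In \eqref{eq.iv}, the two products are $O_p(\sqrt{R_k/(nK)})=o_p(\sqrt{\Omega/K_2})$. The denominator is
$\Gamma+O_p(\sqrt{JR_k/n})=\Gamma(1+o_p(1))$. By Lyapunov's theorem, $\widehat\beta-\beta_{\widehat f}$ is asymptotically normal with
variance $\Omega/(K_2\Gamma^2)\le CJ/(nR_k)$.

\textbf{Step 3: Standard error.} The fourth-moment bound gives $\overline{\xi(\phi,e)^2}/\Omega\overset p\to1$. Let
$\widehat\xi_z=m^{-1}\sum_i(G_{zi}-\bar G)\widehat e_{zi}$, and let $\bar\phi_z$ and $\bar u_z$ denote the means for judge $z$. Then
\[
\widehat\xi_z=\xi^c_z(e)-(\widehat\beta-\beta_{\widehat f})\,\xi^c_z(d),\qquad
\xi^c_z(u)=\xi_z(\phi,u)-\bar\phi\,\bar u_z-\bar u\,\bar\phi_z+\bar\phi\,\bar u.
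\]
Across judges, the three centering terms have root mean square $O_p(\sqrt{R_k/n})$. The term multiplied by
$\widehat\beta-\beta_{\widehat f}$ has root mean square $O_p(J/\sqrt{nR_k})\sqrt{R_k/m}$. Both are $o_p(\sqrt\Omega)$. Hence
$\se^2=(1+o_p(1))\Omega/(K_2\Gamma^2)$. Averaging over the training sample proves (i).

\textbf{Step 4: Efficiency.} Under the conditions of (ii), \eqref{eq.erm} gives $J\|\phi-g_k\|^2=o_p(R_k)$. Thus
$\Gamma/R_k\overset p\to1$, and Lemma \ref{lem.moments}(i) gives $E\xi(\phi-g_k,e)^2=o_p(R_k/m)$. By Lemma \ref{lem.moments}(ii),
$\Omega=(1+o_p(1))\sigma^2R_k/m$. The result follows from $K_2/K\to1$ and $R_k/R\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.adaptive}]
(i) Let $\mathcal F_1$ consist of the scores $p_0+\sum_{i\le k}h(w_i)$, truncated to the interval $p_0\pm B^2/\sqrt m$. Here
$p_0\in[0,1]$ and $h$ take values in $n^{-3}\mathbb Z$, $h$ is constant on each of the $2M$ cells, and
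$1\ge h(y,1)\ge0\ge h(y,0)\ge-1$. These scores are monotone, and $\log|\mathcal F_1|\le CM\log n$.

Let $\tilde a$ be the cell mean of $a$, so that $\bar P(\tilde a^2)=v^2I\kappa_M/\kappa$. The function $\tilde a/(1+k\nu)$ has the
required signs and is bounded by one. Truncating $\bar p+T/(1+k\nu)$ to $\bar p\pm B^2/\sqrt m$ cannot increase its distance from
$\bar p+g_k$. Rounding $\bar p$ and $\tilde a/(1+k\nu)$ toward zero changes the score by at most $Cn^{-2}$. Since $nR_k\to\infty$,
\eqref{eq.linear} gives
\begin{equation}\label{eq.A}
A\le1-\frac{kv^2I}{(1+k\nu)R_k}\cdot\frac{\kappa_M}\kappa+O(n^{-1}).
\end{equation}
By Proposition \ref{prop.strength}(i), $R_k\asymp R\asymp kv^2I/(1+k\nu)$. Hence $\limsup A<1$ and \eqref{eq.complexity} holds. Theorem
\ref{thm.feasible}(i) applies.

(ii) Let $q\le B$ be the number of support points. Lemma \ref{lem.basic}(i) gives $\varepsilon^2+\nu\le Cv$. Since $I\ge4$, Assumption
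\ref{ass.comparable} holds with a larger constant. Use $\mathcal F_1$ with the partition into outcome values. By \eqref{eq.Rupper} and
\eqref{eq.A}, its error is at most $Cmv+O(n^{-1})$.

We add a second set of scores. Let $\mathcal D$ be the class of designs on this support that satisfy Assumption \ref{ass.design} and
$\bar P(w)\ge1/B$. Each is a distribution on $\mathbb R^q$ supported in an $\ell^1$ ball of radius $C/\sqrt m$. For $0<\varrho<1$,
$\mathcal D$ has a subset that is a $\varrho/\sqrt m$-net in the 2-Wasserstein distance and whose log-cardinality is at most
$C\log m+(C/\varrho)^{q+1}$. To see this, place the center of the ball on a grid of mesh $1/\sqrt m$. Round the design to a grid of mesh
$c\varrho/\sqrt m$, which leaves at most $(C/\varrho)^q$ atoms. Round their masses to precision $c\varrho^{q+2}$. Then keep one member of
$\mathcal D$ for each rounded design that occurs. Let $\mathcal F_2$ contain the posterior leniencies of the net. By Theorem
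\ref{thm.causal}(ii), it is a dictionary.

Couple the true design with a nearest member of the net, so that $E\|P-P'\|_1^2\le\varrho^2/m$. Write $p=P(D)$ and $p'=P'(D)$. Let
$\mathbb Q$ and $\mathbb Q'$ be the laws of $(P,P',W_1,\dots,W_k)$ when the cases are drawn from $P$ and from $P'$. All cell probabilities
are at least $3/(4B)$, so $\mathrm{KL}(\mathbb Q\|\mathbb Q')\le CkE\|P-P'\|_1^2\le C\varrho^2$. The two posterior leniencies differ by
\[
E_{\mathbb Q}[p-p'\mid W_{1:k}]+\big(E_{\mathbb Q}[p'\mid W_{1:k}]-E_{\mathbb Q'}[p'\mid W_{1:k}]\big).
\]
The first term has $L^2(\mathbb Q)$ norm at most $\varrho/\sqrt m$. The range of $p'$ is at most $C/\sqrt m$. By Pinsker's inequality and
the chain rule for relative entropy, the second term has norm at most $C\varrho/\sqrt m$. Since $R_k\ge cmv^2$, the error of
$\mathcal F_2$ is at most $C\varrho^2/(mv)^2$.

Take $\varrho=(\log\log n)^{-3}$ and $\mathcal F=\mathcal F_1\cup\mathcal F_2$. Then $\log|\mathcal F|=O(\log n)$ and
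\[
A\le C\min\{mv,\varrho^2/(mv)^2\}+O(n^{-1})=O((\log\log n)^{-2}),
\]
so $JA\to0$.

Finally, let $\Cov_j$ and $\widehat r_j$ denote the posterior covariance and the posterior mean of $r$ given $j$ cases. Bayes' rule gives
\[
g_{j+1}-g_j=\frac{\Cov_j(t,r(W_{j+1}))}{1+\widehat r_j(W_{j+1})}.
\]
These are martingale differences, so $R_{j+1}-R_j\le Cv\nu\le Cv^2$. Hence $0\le R-R_k\le C(b-1)R/m$. This is zero if $J=m$ and is $o(R)$ if
$J\to\infty$. The left side of \eqref{eq.complexity} is $O((\log\log n)^3/\log n)$, and both parts of Theorem \ref{thm.feasible} apply.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., Gu, J., and Shen, S. (2024). Instrumental variable estimation with first-stage heterogeneity. \emph{Journal of Econometrics}, 240.

Anderson, T. W., Kunitomo, N., and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{Journal of Econometrics}, 157.

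Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20.

Angrist, J. D., Imbens, G. W., and Krueger, A. B. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics}, 14.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2012). Optimal inference for instrumental variables regression with non-Gaussian errors. \emph{Journal of Econometrics}, 167.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34.

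Chamberlain, G. and Imbens, G. W. (2004). Random effects estimators with many instrumental variables. \emph{Econometrica}, 72.

Chan, D. C., Gentzkow, M., and Yu, C. (2022). Selection with variation in diagnostic skill: Evidence from radiologists. \emph{Quarterly Journal of Economics}, 137.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica}, 73.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory}, 25.

Chow, C. P. and Kasahara, H. (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

Coulibaly, M., Hsu, Y.-C., Mourifi\'e, I., and Wan, Y. (2024). A sharp test for the judge leniency design. arXiv:2405.06156.

Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. Working paper.

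Evdokimov, K. and Koles\'ar, M. (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.

Hahn, J. (2002). Optimal inference with many instruments. \emph{Econometric Theory}, 18.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica}, 73.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies}, 64.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica}, 83.

Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

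Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics}, 204.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies}, 89.

Schriever, B. F. (1983). Scaling of order dependent categorical variables with correspondence analysis. \emph{International Statistical Review}, 51.

Sun, Z. and W\"uthrich, K. (2022). Pairwise valid instruments. arXiv:2203.08050.
\par}

\end{document}
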